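# Augmented Lagrangian Gossip with Asynchronous Multipliers: A Stability Threshold Set by Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian gossip algorithm AL–G of Jakovetić, Xavier and Moura stores the multiplier of each link twice, once at either end, and updates all multipliers at common instants. We ask what happens when every multiplier gets its own Poisson clock, of rate $\gamma$, and moves by a fraction $\alpha$ of the usual step. The answer is governed by $\alpha R$, where $R$ is an effective resistance of the network. If $\alpha R$ is below one and the steps are small, the iterates are bounded in mean square and converge almost surely, for arbitrary convex costs and private constraints. The limit is a random proximal point. If $\alpha R$ is above one, second moments grow exponentially on a quadratic problem. On large square grids the two results meet at the sharp threshold $\alpha\sim4\pi/\log(1/\gamma)$. On rings the threshold has order $\gamma$, and in three or more dimensions a constant step is safe. Thus slowing the dual clocks can destroy stability. The obstruction disappears when the two copies of each multiplier share a clock.

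**Keywords:** Distributed optimization, augmented Lagrangian, gossip, asynchronous multipliers, effective resistance

## I. Introduction

In many networked systems, $N$ nodes with no central coordinator must agree on a solution of

$$\text{minimize } f(x):=\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal X:=\bigcap_{i=1}^N\mathcal X_i,\tag{1}$$

where only node $i$ knows $f_i$ and $\mathcal X_i$. The AL–G algorithm of [1] addresses (1) with one-way messages that may be lost. Each end of a link keeps its own copy of the link's multiplier and updates it from the data it has received. The authors note that the copies can then differ. They keep the dual updates slow and synchronous, and close by asking for an algorithm whose dual updates are asynchronous too.

This paper asks: *on which networks can the two copies be updated on independent clocks?* We call the resulting algorithm **AL–AG** (augmented Lagrangian asynchronous gossiping).

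The answer has an electrical interpretation. An update of one copy alone injects a net charge, equal to $\alpha$ times the current on its link. The charge drains through the network, and the currents it creates cause further injections. In mean square, the gain of this loop is $\alpha$ times an effective resistance. Theorem 3 proves convergence below gain one, without smoothness or strong convexity. Theorem 9 proves divergence above gain one. On large periodic grids they give:

| Network | Stable dual steps as $\gamma\to0$ |
|---|---|
| Ring | threshold of order $\gamma$ |
| Square grid | threshold $(4\pi+o(1))/\log(1/\gamma)$ |
| Grid of dimension at least 3 | all $\alpha$ below a constant |

Stability does not imply exactness. Theorem 3 also identifies the limit, which in general does not solve (1).

**Comparison with existing work.** We group earlier work by how it treats disagreement between multipliers.

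**Algorithms that avoid disagreement.** Reference [2] proves linear rates for strongly convex costs with synchronous dual updates. Reference [3] orders asynchronous dual updates into rounds. The asynchronous ADMM schemes of [4], [5] activate both ends of a link together, and [6] gives each link's multiplier a single owner. Relaxed ADMM converges exactly under asynchrony and losses, by transmitting auxiliary variables that carry dual information [7]. None of these results covers two copies that evolve separately and are never reconciled.

**Effects of disagreement and noise.** A counterexample in [8] shows that unsynchronized dual values can prevent convergence of a primal-dual method. Reference [9] shows that stale data accumulate in the multipliers of ADMM. For linear averaging, [10], [11] study the random limit when an invariant is lost, and [12] finds heavy-tailed fluctuations under unreliable communication. Dimension-dependent variances under additive noise appear in [13]. Green function criteria for second moments are classical for linear particle systems [14, Ch. IX], and two-dimensional directed polymers have a logarithmic critical scale [15]. To our knowledge, no such threshold was known for an optimization algorithm.

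**Proof techniques.** Our potential combines the distance inequality of randomized coordinate descent [16] with gap functions in the spirit of [17], [18]. We bound the accumulated error by the total dissipation, as [10] does for averaging. The new difficulty is that the equilibrium moves at random, and for nonsmooth costs its multipliers need not move continuously. The potential below never refers to optimal multipliers.

**Paper organization.** Sections II and III give the model and the algorithm. Sections IV and V prove convergence and divergence. Section VI treats shared clocks, Section VII treats grids, and Section VIII concludes. Two proofs are in the Appendix.

## II. Problem Model

**Network model.** The graph $G=(\mathcal N,E)$ is simple and connected, with $N\ge2$ nodes, $M$ links and degrees $d_i$. A link $\{i,j\}$ gives two arcs, $a=(i,j)$ and $\bar a=(j,i)$. Let $\nabla$ be an incidence matrix of $G$, and put $L_G=\nabla^\top\nabla$ and $D_G=\operatorname{diag}(d_i)$. We write $\mathbf 1_v$ for a coordinate vector.

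**Optimization model.** We use the assumptions of [1], without coercivity.

*Assumption 1.* The functions $f_i:\mathbb R^m\to\mathbb R$ are convex. The sets $\mathcal X_i$ are closed and convex, and their relative interiors have a common point.

**Communication model.** As in [1], transmissions on each arc are attempted at the ticks of a unit-rate Poisson clock, and may fail at random. For $a=(i,j)$, node $i$ therefore hears from node $j$ at a Poisson rate $p_a\in(0,1]$, independently across arcs. Put $p=\min_a p_a$.

*Definition 2 (Resistances).* For $\eta>0$, let $H=(L_G+\eta D_G)^{-1}$ and

$$\overline R(\eta)=\max_i H_{ii},\qquad \underline R(\eta)=\min_i\|\nabla H\mathbf 1_i\|^2 .$$

Make each link a unit resistor and ground each node $j$ through a conductance $\eta d_j$. Then $H_{ii}$ is the resistance from $i$ to ground, that is, the power dissipated by a unit current entering at $i$. The part of that power dissipated in the links is $\|\nabla H\mathbf 1_i\|^2$. In the eigenbasis of $D_G^{-1}L_G$, these are nonnegative combinations of $1/(\varepsilon+\eta)$ and $\varepsilon/(\varepsilon+\eta)^2$, with eigenvalues $\varepsilon\ge0$. Hence $\overline R$ and $\underline R$ are nonincreasing.

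## III. AL–AG Algorithm (Augmented Lagrangian Asynchronous Gossiping)

### A. The updates

Node $i$ stores $x_i$. For each $a=(i,j)$, it also stores a primal variable $y_a$, multipliers $\mu_a,\lambda_a$, and the last received value $w_a$ of $y_{\bar a}$. Initially the multipliers are zero and all other variables equal a point $x^0\in\mathcal X$.

Fix $\rho>0$, $\alpha\in(0,1]$ and $\gamma>0$. For every $i$ and every $a=(i,j)$, the following events occur on independent Poisson clocks.

1. At rate $1$: $\;x_i\leftarrow\arg\min_{x\in\mathcal X_i}\big\{f_i(x)+\sum_{a=(i,\cdot)}\big(\langle\mu_a,x\rangle+\frac\rho2\|x-y_a\|^2\big)\big\}$.
2. At rate $p_a$: $\;w_a\leftarrow y_{\bar a}$ and $y_a\leftarrow\frac12(x_i+y_{\bar a})+\frac1{2\rho}(\mu_a-\lambda_a)$.
3. At rate $\gamma$: $\;\mu_a\leftarrow\mu_a+\alpha\rho\,(x_i-y_a)$.
4. At rate $\gamma$: $\;\lambda_a\leftarrow\lambda_a+\alpha\rho\,(y_a-w_a)$.

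Events 1 and 2 form the primal algorithm of [1]. Events 3 and 4 with $\alpha=1$, performed simultaneously on all arcs, form its dual update [1, eqn. (10)]. Our $\lambda_a$ is $\operatorname{sign}(j-i)\lambda_{(i,j)}$ in the notation of [1], so the copies agree when $\lambda_a+\lambda_{\bar a}=0$. Throughout,

$$\kappa:=\alpha\gamma .$$

### B. Simplified notation

In proofs we take $\rho=1$, after dividing the costs and multipliers by $\rho$.

Collect the $x_i$ and $y_a$ in a vector $z$ with blocks $z_v$. The indices $v$ are the nodes of a *virtual graph*, in which each link becomes the path $i,a,\bar a,j$. Let $A$ be its incidence matrix, $\mathcal L=A^\top A$ its Laplacian, and $D$ its degree matrix, so that $D_i=d_i$ and $D_a=2$. Matrices act blockwise, and $[x]$ is the vector whose blocks all equal $x$.

Put $p_i=1$ and $W=\operatorname{diag}(D_v/p_v)$. Let $C$ be diagonal, with $C_i=0$ and $C_a=1/p_a$. Define

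$$r=Az,\qquad s_a=y_{\bar a}-w_a,\qquad e_a=y_a-w_a,\qquad \ell_a=(\mathcal Lz)_a=2y_a-x_i-y_{\bar a}.$$

Vectors indexed by arcs are extended by zero. Let $\nu_i=\sum_{a=(i,\cdot)}\mu_a$ and $\nu_a=\lambda_a-\mu_a$. Let $\phi(z)=\sum_if_i(x_i)$ if $x_i\in\mathcal X_i$ for all $i$, and $\phi(z)=+\infty$ otherwise. Events 1 and 2 minimize

$$F(z)=\phi(z)+\langle\nu,z\rangle+\tfrac12\|Az\|^2$$

over one block. Let $q_v$ be the step that block $v$ would take, $\Delta_v$ the resulting decrease of $F$, and $\Delta=\sum_v\Delta_v$. Since $F$ is $D_v$-strongly convex in block $v$, we have $\Delta_v\ge\frac12D_v\|q_v\|^2$.

For a function of the state, $\mathcal G$ denotes the sum, over all events, of the rate times the increment of the function.

## IV. Convergence Analysis of the AL–AG Algorithm

**Statement of the result.** Define

$$c=\rho\kappa\sum_a\frac1{p_a},\qquad \operatorname{prox}(\zeta)=\arg\min_{x\in\mathcal X}\Big\{f(x)+\frac c2\|x-\zeta\|^2\Big\}.$$

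*Theorem 3.* For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$ and $p$, with the following property. Let Assumption 1 hold, and suppose that

$$\max\{\alpha,\kappa\}\le1/K,\qquad \alpha\,\overline R(\kappa/K)\le1-\delta.\tag{2}$$

Then:

1. $\sup_t\mathrm E\|z(t)\|^2<\infty$.
2. Almost surely, all $x_i(t)$ and $y_a(t)$ converge to $x_\infty=\operatorname{prox}(\zeta_\infty)$, where $\zeta_\infty$ is square integrable and $\mathrm E\zeta_\infty=x^0$.
3. For any $g_i\in\partial f_i(x^0)$,
$$\mathrm E\|x_\infty-\operatorname{prox}(x^0)\|^2\le\frac{K(\kappa+1/\gamma)}{c^2}\sum_i\frac{\|g_i\|^2}{d_i}.$$

**Remark.** For bounded $g_i$ and fixed $\alpha,\gamma,\rho,p,\delta$, the last bound is $O(1/M)$. A large stable network thus computes one proximal step from $x^0$.

If $f$ is differentiable, $\mathcal X=\mathbb R^m$, and $x^0$ is not optimal, then $x_\infty$ is not optimal with positive probability. Otherwise $\zeta_\infty=x_\infty$ almost surely, and its mean $x^0$ would lie in the convex solution set.

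**Auxiliary lemmas.** We begin with a quantity that is conserved in the mean. Put

$$\omega=\nu-\kappa Cw,\qquad \zeta=-\frac1c\sum_v\omega_v .$$

*Lemma 4.* We have $\mathcal G\nu=\kappa(\mathcal Lz+s)$ and $\mathcal G\omega=\kappa\mathcal Lz$. Moreover, $\mathcal G\zeta=0$ and $\zeta(0)=x^0$.

*Proof.* Event 3 adds $\alpha(x_i-y_a)(\mathbf 1_i-\mathbf 1_a)$ to $\nu$. Event 4 adds $\alpha e_a\mathbf 1_a$, where $e_a=y_a-y_{\bar a}+s_a$. This gives $\mathcal G\nu$. Event 2 adds $s_a$ to $w_a$ at rate $p_a$, so $\mathcal G(Cw)=s$. Finally, the blocks of $\mathcal Lz$ sum to zero, and $\omega(0)=-\kappa C[x^0]$. ∎

We now build the potential. Fix $\sigma\ge8$, depending only on $\delta$, such that

$$1-\frac2\sigma-(1-\delta)\chi\ge\frac\delta2,\qquad\text{where }\chi:=\frac{\sigma^2}{(\sigma-1)(\sigma-2)}\le2 .\tag{3}$$

Take $K\ge2\sigma$, and set $b=\kappa/\sigma$ and $\epsilon=\sigma^{-2}$. Define

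$$\Lambda(u)=\phi(u)+\langle\omega,u\rangle+\tfrac\kappa2\|u\|_C^2,\qquad P=\Lambda(z)+\tfrac12\|r\|^2,\qquad V=\min_x\Lambda([x]),$$

$$\Psi=\max_u\Big\{\tfrac b2\|z-u\|_W^2-\Lambda(u)-\tfrac\sigma2\|Au\|^2\Big\},\tag{4}$$

$$\Phi=\Psi+\epsilon P+(1-\epsilon)V+\sum_a\|\nu_a\|^2+\frac{\epsilon p^2}6\|s\|^2 .$$

For $x\in\mathcal X$ we have $\Lambda([x])=f(x)-c\langle\zeta,x\rangle+\frac c2\|x\|^2$. Hence $V$ is a finite concave function of $\zeta$, attained at $x=\operatorname{prox}(\zeta)$. The next lemma shows that the maximand in (4) is strongly concave.

*Lemma 5.* The matrix $Q=\kappa C+\sigma\mathcal L-bW$ satisfies

$$bW\preceq\tfrac\kappa2C+\tfrac\kappa4\mathcal L,\qquad Q\succeq\tfrac\kappa2C+(\sigma-1)\mathcal L\succeq bW,\tag{5}$$

$$\|\xi\|_Q^2\ge\frac\kappa4\sum_id_i\|\xi_i\|^2+\frac{\sigma-2}3\sum_{\{i,j\}\in E}\|\xi_i-\xi_j\|^2,\tag{6}$$

$$(Q^{-1})_{aa}\le\frac1{\sigma-2}\Big(1+\sqrt{3\overline R(\kappa/K)}\Big)^2 .\tag{7}$$

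*Proof.* Summing $\|\xi_i\|^2\le2\|\xi_a\|^2+2\|\xi_i-\xi_a\|^2$ over the arcs $a=(i,j)$ gives

$$\sum_id_i\|\xi_i\|^2\le2\|\xi\|_C^2+2\|A\xi\|^2 .$$

So $W\preceq4C+2\mathcal L$, and (5) follows from $\sigma\ge8$ and $\kappa\le1$.

Next, $Q\succeq\frac\kappa2(C+\mathcal L)+(\sigma-2)\mathcal L$. The three virtual edges of a link contribute at least $\frac13\|\xi_i-\xi_j\|^2$ to $\|A\xi\|^2$. Together with the last display, this gives (6).

The right side of (6) dominates the quadratic form of $\frac{\sigma-2}3\big(L_G+\frac\kappa KD_G\big)$. For scalar blocks with $\|\xi\|_Q=1$, we therefore have $\xi_i^2\le3\overline R(\kappa/K)/(\sigma-2)$. Also $(\xi_a-\xi_i)^2\le1/(\sigma-2)$. The maximum of $\xi_a^2$ over such $\xi$ is $(Q^{-1})_{aa}$, which proves (7). ∎

*Lemma 6 (Bounds on $\Phi$).* For every $u'\in\operatorname{dom}\phi$,

$$\Phi\ge\tfrac b4\|z-u'\|_W^2+(1-\epsilon)\big(V-\Lambda(u')\big)-\sigma\|Au'\|^2.\tag{8}$$

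In particular, $\Phi\ge\frac b4\|z-[\operatorname{prox}(\zeta)]\|_W^2$. The initial value satisfies $\Phi_0\le\frac2\kappa\sum_i\|g_i\|^2/d_i$.

*Proof.* Take $u=\epsilon z+(1-\epsilon)u'$ in (4). Then (8) follows from convexity of $\Lambda$ and from

$$\tfrac\sigma2\|Au\|^2\le\sigma\epsilon^2\|r\|^2+\sigma\|Au'\|^2,\qquad\sigma\epsilon^2\le\epsilon/2 .$$

Initially $r$, $s$ and $\nu$ vanish, and $V\le P=\Lambda(z)$. Let $g$ have blocks $g_i$ at the nodes and zero on the arcs. Then $\Lambda(u)-\Lambda(z)\ge\langle g,u-z\rangle+\frac\kappa2\|u-z\|_C^2$. Hence

$$\Phi_0\le\Psi+\Lambda(z)\le\max_\xi\big\{\langle g,\xi\rangle-\tfrac12\|\xi\|_Q^2\big\},$$

and (6) completes the proof. ∎

Define the dissipation

$$\mathcal E=\Delta+\|s\|^2+\kappa\|r\|^2 .$$

Below, constants in $O(\cdot)$ depend only on $\delta$ and $p$, and "err" denotes a term of size $O(\sqrt\alpha+\sqrt\kappa)\,\mathcal E$. The following are all err:

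$$\kappa\Delta,\quad\kappa\|s\|^2,\quad\kappa^2\|r\|^2,\quad\alpha\kappa\|r\|^2,\quad\kappa\|r\|\|s\|,\quad\kappa\|r\|\|q\|.$$

We also use $\|e\|^2\le4\|r\|^2+2\|s\|^2$ and $\|\ell\|^2\le4\|r\|^2$.

*Lemma 7 (Drift of $\Psi$).* Under (2),

$$\mathcal G\Psi\le-\Big(1-\frac1\sigma-(1-\delta)\chi\Big)b\|r\|^2+2\kappa\|\ell\|^2+\text{err}.$$

*Proof.* Let $u$ be the maximizer in (4), and put $\xi=z-u$ and $\tilde r=Au$. With $\psi=\phi+\frac12\|\cdot\|_Q^2$,

$$\Psi=\tfrac b2\|z\|_W^2+\psi^*(-\omega-bWz).$$

Since $\psi$ is 1-strongly convex for $\|\cdot\|_Q$, its conjugate $\psi^*$ is 1-smooth for $\|\cdot\|_{Q^{-1}}$. So if an event changes $\omega+bWz$ by $\Theta$, the increment of $\Psi$ is at most the increment of the maximand with $u$ held fixed, plus the remainder $\frac12\|\Theta\|_{Q^{-1}}^2$.

*Step 1: $u$ held fixed.* Replacing $z_v$ by $u_v$ gives a value of $F$ that is at least $F(z)-\Delta_v+\frac{D_v}2\|z_v+q_v-u_v\|^2$. Sum this over $v$ and use $p_vW_v=D_v$:

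$$\mathcal G\,\tfrac12\|z-u\|_W^2\le\Delta+\phi(u)-\phi(z)-\langle\nu+\mathcal Lz,\xi\rangle .$$

Optimality of $u$ means that $-bW\xi-\omega-\kappa Cu-\sigma\mathcal Lu\in\partial\phi(u)$. Therefore

$$\phi(u)-\phi(z)-\langle\omega,\xi\rangle\le b\|\xi\|_W^2+\kappa\langle u,\xi\rangle_C+\sigma\langle\tilde r,r-\tilde r\rangle .$$

By Lemma 4, $\mathcal G\langle\omega,u\rangle=b\sigma\langle r,\tilde r\rangle$. Also $\nu=\omega+\kappa Cw$, and $u-w=e-\xi$ on the arcs. So the drift with $u$ fixed is at most $b$ times

$$\Delta+b\|\xi\|_W^2+\kappa\langle e-\xi,\xi\rangle_C-\sigma\|\tilde r\|^2+\langle r,\tilde r\rangle-\|r\|^2 .$$

By (5), the second and third terms total at most $\frac\kappa2(\|e\|_C^2+\|r\|^2+\|\tilde r\|^2)$. Moreover, $-(\sigma-\frac12)\|\tilde r\|^2+\langle r,\tilde r\rangle\le\|r\|^2/\sigma$. This part of the drift is thus at most $-(1-1/\sigma)b\|r\|^2+\text{err}$.

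*Step 2: remainders of events 1–3.* An update of block $v$ has $\Theta=(bW_vq_v-\kappa s_v/p_v)\mathbf 1_v$. Since $Q\succeq bW$, these events contribute at most

$$\sum_v\big(bD_v\|q_v\|^2+\sigma\kappa\|s_v\|^2\big)=\text{err}.$$

Since $Q\succeq\mathcal L$, we have $\|\mathbf 1_i-\mathbf 1_a\|_{Q^{-1}}\le1$. So events of type 3 contribute at most $\frac12\alpha\kappa\|r\|^2=\text{err}$.

*Step 3: remainders of event 4.* These total $\frac\kappa2\sum_a\alpha(Q^{-1})_{aa}\|e_a\|^2$. By (2) and (7),

$$\alpha(Q^{-1})_{aa}\le\frac{3(1-\delta)}{\sigma-2}+O(\sqrt\alpha).$$

Let $T$ be the sum of $\|y_a-y_{\bar a}\|^2$ over links. Then $\kappa\|e\|^2=2\kappa T+\text{err}$, so the total is at most $3(1-\delta)\kappa T/(\sigma-2)+\text{err}$. Since $x_i-y_a=(y_a-y_{\bar a})-\ell_a$, Young's inequality gives

$$\|r\|^2=T+\sum_a\|x_i-y_a\|^2\ge3(1-1/\sigma)T-\sigma\|\ell\|^2 .$$

Hence $3\kappa T/(\sigma-2)\le\chi\,(b\|r\|^2+\kappa\|\ell\|^2)$. Adding the three steps proves the lemma. ∎

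*Lemma 8 (Drift of $\Phi$).* If $K$ is large enough, then $\mathcal G\Phi\le-c_0\mathcal E$, where $c_0>0$ depends only on $\delta$ and $p$.

*Proof.* We treat the remaining terms of $\Phi$ in turn.

First, $P=F(z)+\frac\kappa2\|z\|_C^2-\kappa\langle w,z\rangle_C$, and $\mathcal GF=-\sum_vp_v\Delta_v+\kappa\|r\|^2+\kappa\langle s,z\rangle$. Event 2 adds $q_a$ to $y_a$ and $s_a$ to $w_a$. Expanding, the term $\kappa\langle s,z\rangle$ cancels, and

$$\mathcal GP=-\sum_vp_v\Delta_v+\kappa\|r\|^2+\kappa\sum_a\Big(\langle y_a-y_{\bar a},q_a\rangle+\tfrac12\|q_a\|^2\Big)\le-p\Delta+\kappa\|r\|^2+\text{err}.$$

Second, $\mathcal GV\le0$, by concavity and $\mathcal G\zeta=0$.

Third, $\nu_a=-\ell_a-2q_a$, so

$$\mathcal G\sum_a\|\nu_a\|^2=\sum_a\Big(2\kappa\langle\nu_a,\ell_a+s_a\rangle+\alpha\kappa\big(\|x_i-y_a\|^2+\|e_a\|^2\big)\Big)=-2\kappa\|\ell\|^2+\text{err}.$$

Fourth, $s_a$ is reset to zero at rate $p_a$ and increases by $q_{\bar a}$ at rate $p_{\bar a}\le1$. As $\sum_a\|q_a\|^2\le\Delta$,

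$$\mathcal G\|s\|^2\le-p\|s\|^2+2\|s\|\sqrt\Delta+\Delta\le-\frac p2\|s\|^2+\frac3p\Delta .$$

Combine these with Lemma 7, (3) and $\epsilon\kappa=b/\sigma$:

$$\mathcal G\Phi\le-\frac\delta{2\sigma}\kappa\|r\|^2-\frac{\epsilon p}2\Delta-\frac{\epsilon p^3}{12}\|s\|^2+\text{err}.$$

For large $K$, the first three terms absorb the last. ∎

**Proof of Theorem 3–1.** Index the state by the number $k$ of events. The event types are i.i.d. and independent of the event times. The state after $k$ events takes finitely many values, so it has all moments. The conditional mean increment of a function of the state is its drift under $\mathcal G$ divided by the total rate $\Gamma$.

By Lemmas 6 and 8, $\Phi_k$ is a nonnegative supermartingale, and

$$\Gamma^{-1}\sum_k\mathrm E\,\mathcal E_k\le\Phi_0/c_0.\tag{9}$$

By Lemma 4, $\zeta_k$ is a martingale. The squared increments of $c\zeta$, weighted by their rates, sum to

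$$\sum_a\big(\kappa^2\|s_a\|^2/p_a+\alpha\kappa\|e_a\|^2\big)=O(\kappa^2+\alpha)\,\mathcal E .$$

By (9), $\zeta_k$ converges almost surely and in mean square to a limit $\zeta_\infty$ with mean $x^0$, and

$$c^2\,\mathrm E\|\zeta_\infty-x^0\|^2=O(\kappa^2+\alpha)\,\Phi_0.\tag{10}$$

Since prox is nonexpansive, Lemma 6 now bounds $\mathrm E\|z_k\|^2$ uniformly in $k$, and hence $\mathrm E\|z(t)\|^2$ uniformly in $t$. ∎

**Proof of Theorem 3–2 and 3–3.** Almost surely, $\Phi_k$ is bounded, $\zeta_k\to\zeta_\infty$, and $\mathcal E_k\to0$. Fix such a path. Then $q$, $r$ and $s$ tend to zero, while $z$, $w$ and $V$ are bounded.

Let $\mathcal T$ be the subspace parallel to the affine hull of $\operatorname{dom}\phi$. By (8), $\langle\omega_k,u'\rangle$ is bounded below for each fixed $u'\in\operatorname{dom}\phi$. Let $\tilde x$ be the common relative interior point in Assumption 1. Take $u'=[\tilde x]\pm\tau$, where $\tau$ runs over a basis of $\mathcal T$ made of sufficiently short vectors. Since $\langle\omega_k,[\tilde x]\rangle=-c\langle\zeta_k,\tilde x\rangle$ is bounded, the projection of $\omega_k$ on $\mathcal T$ is bounded. So is that of $\nu_k$.

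Every limit point of $z_k$ has the form $[\hat x]$ with $\hat x\in\mathcal X$. The block minimizations give $-(\nu+\mathcal Lz+Dq)\in\partial\phi(z+q)$. Thus, for $x\in\mathcal X$,

$$f(x)\ge\phi(z+q)+\big\langle\nu+\mathcal Lz+Dq,\ (z+q-[\hat x])+[\hat x-x]\big\rangle .$$

Along the subsequence, $z+q-[\hat x]$ lies in $\mathcal T$ and tends to zero. Also

$$\sum_v\nu_v=-c\zeta+\kappa\sum_aw_a/p_a\ \to\ c(\hat x-\zeta_\infty).$$

In the limit, $f(x)\ge f(\hat x)+c\langle\zeta_\infty-\hat x,x-\hat x\rangle$ for all $x\in\mathcal X$. This says that $\hat x=\operatorname{prox}(\zeta_\infty)$, which proves claim 2.

Claim 3 follows from (10), the bound on $\Phi_0$ and nonexpansiveness, after enlarging $K$. ∎

## V. Divergence Analysis of the AL–AG Algorithm

**Statement of the result.** The next theorem needs no smallness assumption on $\alpha$. In particular, it covers the full step $\alpha=1$ of [1].

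*Theorem 9.* Suppose that $p_a=p$ on all arcs, that $\kappa\le p$, and that

$$\sqrt{\underline R(14\kappa/p)}>\frac1{\sqrt\alpha}+\frac13.\tag{11}$$

Then there is an unconstrained scalar problem (1), with strongly convex quadratic costs, and a number $\beta>0$ such that AL–AG started from $x^0=0$ satisfies

$$\int_0^\infty \exp(-\beta t)\,\mathrm E\|z(t)\|^2\,dt=\infty .$$

**Auxiliary lemma.** Take $f_1(x)=\frac h2x^2+x$, and $f_i(x)=\frac h2x^2$ for $i\ne1$. Absorb the linear term into $\nu_1$. Every event then acts linearly on the state $X=(z,w,\nu)$, so $\mathcal GX=B_hX$ for a matrix $B_h$ that is continuous in $h\ge0$. For $h=0$, the equation $\dot X=B_0X$ reads

$$W\dot z=-(\nu+\mathcal Lz),\qquad\dot w=ps,\qquad\dot\nu=\kappa(\mathcal Lz+s).\tag{12}$$

Let $e^a_h(t)$ be the vector $e$ along the solution of $\dot X=B_hX$ that starts from $z=0$, $w=0$, $\nu=\mathbf 1_a$. It is the mean response to a unit change in the single copy $\lambda_a$.

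*Lemma 10.* If $p_a=p\ge\kappa$ on all arcs, then for every $a$,

$$\Big(\kappa\int_0^\infty\|e_0^a(t)\|^2dt\Big)^{1/2}\ge\sqrt{\underline R(14\kappa/p)}-\frac13 .$$

The proof is in the Appendix.

**Proof of Theorem 9.** By (11) and Lemma 10, $\gamma\alpha^2\int_0^\infty\|e_0^a\|^2dt>1$ for every $a$. The same holds on some finite interval. By continuity, there are $h,\beta>0$ and $\Xi>1$ such that

$$\gamma\alpha^2\int_0^\infty\exp(-\beta t)\|e_h^a(t)\|^2dt\ge\Xi\quad\text{for all }a.\tag{13}$$

Run the algorithm with this $h$. Variation of constants gives

$$X(t)=\exp(tB_h)X(0)+\int_0^t\exp((t-t')B_h)\,d\mathcal M(t'),$$

where $\mathcal M$ is the sum of the compensated jump martingales of the clocks. These are square integrable on bounded intervals, because each event multiplies $\|X\|$ by at most a constant. They are orthogonal, because the clocks are independent.

Event 4 changes only $\nu$, by $\alpha e_a\mathbf 1_a$. Keeping only these events in the martingale isometry gives

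$$\mathrm E\|e(t)\|^2\ge\gamma\alpha^2\sum_a\int_0^t\|e_h^a(t-t')\|^2\;\mathrm E\,e_a(t')^2\,dt' .$$

Let $I=\int_0^\infty\exp(-\beta t)\,\mathrm E\|e(t)\|^2dt$. Tonelli's theorem and (13) give $I\ge\Xi I$. Also $I>0$, since an update of $x_1$ followed by an update of some $y_{(1,j)}$ makes $e\ne0$. Therefore $I=\infty$.

Finally, $\mathcal Gw_a^2=p(y_{\bar a}^2-w_a^2)$ and $w_a(0)=0$. So the weighted integral of $\mathrm E\,w_a^2$ is at most that of $\mathrm E\,y_{\bar a}^2$. Since $e_a=y_a-w_a$, the weighted integral of $\mathrm E\|z\|^2$ is infinite. ∎

## VI. A Variant of AL–AG: Shared Clocks

The resistance condition is needed only because the two copies move at different times. Partition the multipliers into groups, and let each group be updated simultaneously on its own Poisson clock of rate $\gamma$.

*Theorem 11.* Let Assumption 1 hold, and suppose that $\lambda_a$ and $\lambda_{\bar a}$ lie in the same group for every $a$. There is a constant $K$, depending only on $p$, such that claims 1 and 2 of Theorem 3 hold on every network whenever $\max\{\alpha,\kappa\}\le1/K$.

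The proof is in the Appendix. A single group gives the synchronous scheme of [1], with exponentially distributed slot lengths and a damped dual step.

## VII. Examples

### A. Large periodic grids

Let $G$ be the torus $\mathbb Z_n^d$, with $p_a=p$ on all arcs and $\gamma\le1$. Call $(\alpha,\gamma)$ *stable* if, for all large $n$, the conclusions of Theorem 3 hold on every problem satisfying Assumption 1. Call it *unstable* if, for all large $n$, the conclusion of Theorem 9 holds.

*Corollary 12.* There is a constant $K_1=K_1(p,d)$ such that:

1. For $d=1$, the pair is stable if $\alpha\le\gamma/K_1$, and unstable if $\alpha\ge K_1\gamma$.
2. For $d=2$, let $\alpha=\hat\alpha/\log(1/\gamma)$ with $\hat\alpha>0$ fixed. For all small $\gamma$, the pair is stable if $\hat\alpha<4\pi$, and unstable if $\hat\alpha>4\pi$.
3. For $d\ge3$, the pair is stable if $\alpha\le1/K_1$.

*Proof.* Let $\varepsilon(\vartheta)=2\sum_{l=1}^d(1-\cos\vartheta_l)$. By Fourier diagonalization, as $n\to\infty$,

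$$\overline R(\eta)\to\int_{[-\pi,\pi]^d}\frac{1}{\varepsilon+2d\eta}\,\frac{d\vartheta}{(2\pi)^d},\qquad\underline R(\eta)\to\int_{[-\pi,\pi]^d}\frac{\varepsilon}{(\varepsilon+2d\eta)^2}\,\frac{d\vartheta}{(2\pi)^d}.$$

The function $\varepsilon$ vanishes only at the origin, where it equals $\|\vartheta\|^2+O(\|\vartheta\|^4)$. So, as $\eta\to0$, both limits have order $\eta^{-1/2}$ for $d=1$, equal $\frac1{4\pi}\log(1/\eta)+O(1)$ for $d=2$, and stay bounded for $d\ge3$.

In (2) and (11), $\eta$ is a constant multiple of $\alpha\gamma$. For $d=1$, the product of $\alpha$ and either limit therefore has order $\sqrt{\alpha/\gamma}$. For $d\ge3$ it is $O(\alpha)$. Claims 1 and 3 follow, taking $\delta=\frac12$ and noting that $\alpha\underline R>16/9$ implies (11).

For $d=2$, the product tends to $\hat\alpha/(4\pi)$ as $\gamma\to0$, while $\alpha,\kappa\to0$. If $\hat\alpha<4\pi$, apply Theorem 3 with $\delta<1-\hat\alpha/(4\pi)$. If $\hat\alpha>4\pi$, then (11) holds for small $\gamma$. ∎

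### B. A small ring with the full step

On a ring of $N$ nodes,

$$\lim_{\eta\to0}\underline R(\eta)=\frac1N\sum_{k=1}^{N-1}\frac1{4\sin^2(\pi k/N)}=\frac{N^2-1}{12N}.$$

This exceeds $16/9$ when $N\ge22$. So with $\alpha=1$, Theorem 9 applies to a ring of 22 nodes for *every* sufficiently small $\gamma$, even if no message is ever lost.

## VIII. Conclusion

When the two copies of each AL–G multiplier run on independent clocks, mean-square stability is governed by the product of the dual step and an effective resistance. On large square grids the critical value of this product is asymptotically one, and quadratic problems are asymptotically as hard as any convex problem. On rings and square grids, a wider separation of the primal and dual time scales forces a smaller dual step. A clock shared by the two ends of each link removes this restriction, although the limit remains a proximal point.

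Three questions remain open. Theorem 9 concerns second moments and does not determine the almost sure behavior above the threshold. Conditions (2) and (11) need not meet on inhomogeneous graphs, or when $\gamma M$ is small. Finally, neither theorem covers one common clock for all the multipliers of a node.

## Appendix

**Proof of Lemma 10.** Fix $a=(i,j)$. We may assume that $e_0^a$ is square integrable. Consider the linear system $(\kappa I-B_0)\hat X=X(0)$. The elimination below shows that it has a unique solution. Let $\hat e$ be the vector $e$ of that solution.

The Laplace transform of $e_0^a$ is analytic in the right half-plane, and for large arguments it is given by the resolvent of $B_0$. Its value at $\kappa$ is therefore $\hat e$. By the Cauchy–Schwarz inequality,

$$\kappa\int_0^\infty\|e_0^a(t)\|^2dt\ge2\kappa^2\|\hat e\|^2.\tag{14}$$

Put $\theta=\kappa/(2\kappa+2p)$ and $U=-2\kappa\hat z$. By (12), $\hat w_{a'}=(1-2\theta)\hat z_{\bar a'}$ on every arc $a'$, and $\hat\nu=\mathbf 1_a/\kappa+\mathcal L\hat z+\hat s$. The remaining equations, for each arc $a'=(i',j')$ and each node $i'$, are

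$$(2+\kappa/p)U_{a'}-(1-\theta)U_{\bar a'}=U_{i'}+1_{\{a'=a\}},\qquad(1+\kappa/2)\,d_{i'}U_{i'}=\sum_{a'=(i',\cdot)}U_{a'} .$$

Let $k_+=1+\kappa/p+\theta$, $k_-=3+\kappa/p-\theta$, and $c_\pm=\frac12(1/k_+\pm1/k_-)$. Note that $c_-=(1-\theta)/(k_+k_-)$. Adding and subtracting the two equations of a link gives

$$U_{a'}=c_+\big(U_{i'}+1_{\{a'=a\}}\big)+c_-\big(U_{j'}+1_{\{\bar a'=a\}}\big).$$

Substitute this in the node equations. The restriction $U_{\mathcal N}$ of $U$ to the nodes of $G$ satisfies

$$(L_G+\eta D_G)U_{\mathcal N}=\frac{k_-}{1-\theta}\mathbf 1_i-(\mathbf 1_i-\mathbf 1_j),\qquad\eta=\frac{k_-\,(k_+-1+\kappa k_+/2)}{1-\theta}>0 .$$

Since $\kappa\le p$, we have $\theta\le\min\{\frac14,\frac\kappa{2p}\}$, $k_-\le4$ and $k_+\le\frac94$. Hence $\eta\le14\kappa/p$.

Orient the links, with $\{i,j\}$ oriented as $a$. Let $J$ have entries $U_{a'}-U_{\bar a'}$ on the oriented links. Then $J=(\nabla U_{\mathcal N}+\mathbf 1_a)/k_-$. With $H=(L_G+\eta D_G)^{-1}$, this becomes

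$$(1-\theta)J=\nabla H\mathbf 1_i+\frac{1-\theta}{k_-}\big(I-\nabla H\nabla^\top\big)\mathbf 1_a .$$

Here $0\preceq\nabla H\nabla^\top\preceq I$ and $(1-\theta)/k_-\le\frac13$. So

$$(1-\theta)\|J\|\ge\sqrt{\underline R(\eta)}-\tfrac13\ge\sqrt{\underline R(14\kappa/p)}-\tfrac13 .$$

Finally, $\hat e_{a'}-\hat e_{\bar a'}=-(1-\theta)J_{a'}/\kappa$, which gives $2\kappa^2\|\hat e\|^2\ge(1-\theta)^2\|J\|^2$. Now apply (14). ∎

**Proof of Theorem 11.** Use the potential of Section IV with $\sigma=8$, which satisfies (3) with $\delta=1$. Lemmas 4 and 6, the bounds (5) and (6), and Step 1 of Lemma 7 are unchanged.

Let $r^S$ be the restriction of $r$ to the virtual edges whose multipliers lie in the group $S$. Let $s^S$ be the restriction of $s$ to the arcs with $\lambda_a\in S$. Because both copies move together, a tick of $S$ changes $\omega$ by $\Theta=\alpha(A^\top r^S+s^S)$. By (5),

$$\tfrac12\|\Theta\|_{Q^{-1}}^2\le\alpha^2\big(\|r^S\|^2+2\|s^S\|^2/\kappa\big).$$

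The remainders of all dual events thus total at most $\alpha\kappa\|r\|^2+2\alpha\|s\|^2=\text{err}$. So Lemma 7 holds with $\delta=1$ and with no condition on $\overline R$.

In Lemma 8, the only change is that the term proportional to $\alpha\kappa$ in $\mathcal G\sum_a\|\nu_a\|^2$ at most doubles, and it is still err. The rate-weighted squared increments of $\zeta$ remain bounded by a constant multiple of $\mathcal E$, where the constant may now depend on the network. The proofs of claims 1 and 2 then apply unchanged. ∎
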